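\documentclass[a4paper,12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{The additive loss of subset selection in spectral norm:\\ tight bounds and hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_\cS$ consist of $k$ columns of a matrix $X\in\R^{m\times n}$ with orthonormal rows, and write $\|X_\cS^\dag\|_2^2=n/(k-\Delta)$. The barrier algorithm of Kozyrev and Osinsky guarantees an additive loss $\Delta\le2\sqrt{mk}$. We prove that, for all $2\le m\le k<n$, the worst-case loss of the best subset has order $m+\sqrt{m\min\{k,n-k,m^2\}}$. The loss therefore stops growing at $k\approx m^2$, and a deterministic algorithm attains $\Delta\le m\sqrt{(m+1)/2}$ in $O(nm^4)$ operations. We then show that efficient algorithms incur such losses even on matrices that contain a subset with $\Delta=0$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees on these matrices a loss of $(2-\varepsilon)\sqrt{mk}$ for $m\ll k\ll m^2$, or of $cm^{3/2}$ for $m^2\le k\le m^{O(1)}$, where $c>0$ is an absolute constant. Under the same assumption, $\Theta(m^{3/2})$ extra columns are necessary and sufficient to match the best $k$ columns, to any prescribed precision, in polynomial time.
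\end{abstract}

\section{Introduction}

\subsection{Subset selection and its additive loss}

Let $x_1,\dots,x_n$ be the columns of $X\in\R^{m\times n}$. For $\cS\subseteq\overline{1,n}=\{1,\dots,n\}$, let $X_\cS$ be the submatrix they form with indices in $\cS$. We study the limits of algorithms for the following problem.

\begin{problem}[Subset selection in spectral norm]\label{prm}
The input is a matrix $X\in\R^{m\times n}$ of rank $m$ and an integer $k\in\overline{m,n}$. Among the submatrices $X_\cS$ of rank $m$ with at most $k$ columns, find one that minimizes $\|X_\cS^\dag\|_2$.
\end{problem}

Let $\cO(m,n)$ be the set of $m\times n$ matrices with $XX^T=I$, and let $t_2(m,k,n)$ be the largest optimal value of Problem~\ref{prm} over this set. For $X\in\cO(m,n)$, the average of $X_\cS X_\cS^T$ over all subsets of size $k$ is $(k/n)I$. A subset that reproduces this average has $\|X_\cS^\dag\|_2^2=n/k$. We measure the shortfall from this value in columns.

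\begin{definition}
For $X\in\cO(m,n)$, the \emph{loss} of a subset $\cS$ is
\[
\loss(\cS)=|\cS|-n\,\lambda_{\min}(X_\cS X_\cS^T)\,.
\]
The subset is \emph{perfect} if $X_\cS X_\cS^T=(|\cS|/n)I$. The \emph{worst-case loss} is
\[
\Delta(m,k,n)=\sup_{X\in\cO(m,n)}\ \min_{|\cS|=k}\loss(\cS)=k-\frac{n}{t_2^2(m,k,n)}\,.
\]
\end{definition}

Kozyrev and Osinsky~\cite{KO} gave a greedy algorithm with the guarantee
\begin{equation}\label{eq:KO}
\|X_\cS^\dag\|_2^2\le\frac{n}{(\sqrt k-\sqrt{m-1})^2}\,\|X^\dag\|_2^2\,.
\end{equation}
Its loss is at most $2\sqrt{mk}$. Their sharper bound also has loss $(2-o(1))\sqrt{mk}$ as $m$ and $k/m$ grow. They observed that the leading term $n/k$ in~\eqref{eq:KO} is optimal. However, the lower bound they compare with corresponds to a loss below $m$, so the next term was left undetermined. We ask how large it must be, and whether an algorithm can avoid it when the input permits.

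\subsection{Applications}

In E-optimal experimental design, $m$ is the number of parameters, $k$ is the number of runs, and the loss counts wasted runs. A model with few parameters easily has $k\gg m^2$. In this regime the classical rounding of an approximate design loses a number of runs proportional to the size of its support, which can be of order $m^2$~\cite{PR}. The quantity $t_2(m,k,n)$ also enters error bounds for column and cross approximations; see~\cite{AB,GTZ,KO}.

\subsection{Our contributions}

\begin{enumerate}
\item We determine the worst-case loss up to absolute constant factors (Theorem~\ref{thm:order}). For all $2\le m\le k<n$,
\begin{equation}\label{eq:order}
\Delta(m,k,n)=\Theta\left(m+\sqrt{m\min\{k,\,n-k,\,m^2\}}\right).
\end{equation}
In particular, for $4\le2m\le k\le n/2$,
\[
t_2^2(m,k,n)=\frac nk\left(1+\Theta\left(\min\left\{\sqrt{\frac mk},\ \frac{m^{3/2}}k\right\}\right)\right).
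\]
In this range the second term of~\eqref{eq:KO} has the optimal order precisely when $k=O(m^2)$.

\item We give a deterministic algorithm with loss at most $m\sqrt{(m+1)/2}$ for every $k$ (Theorem~\ref{thm:alg}). It takes $O(nm^4)$ operations.

\item We prove hardness on inputs that contain a perfect subset (Theorem~\ref{thm:hard}). For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for $Cm\le k\le m^{O(1)}$, it is NP-hard under randomized reductions to distinguish these inputs from inputs on which every subset of size $k$ has loss at least
\[
(2-\varepsilon)\sqrt{m\min\{k,\,m^2/C\}}\,.
\]
For $m\ll k\ll m^2$ this matches~\eqref{eq:KO}, including the constant $2$. For $k\ge m^2$ it matches our algorithm up to a constant factor.
\end{enumerate}

These results also settle the order of the number of extra columns needed for Problem~\ref{prm} (Corollary~\ref{cor}). In polynomial time, $k+m^{3/2}$ columns can be made as good as the best $k$ columns, up to any prescribed precision. For a small absolute constant $c$, this is impossible with $k+cm^{3/2}$ columns unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

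\subsection{Related work}

\subsubsection{Approximation algorithms}

Avron and Boutsidis~\cite{AB} survey the earlier methods. Using interlacing polynomials, Xie and Xu~\cite{XX} proved for $m\le k<n$ that
\[
\frac{n}{t_2^2(m,k,n)}\ge\frac1n\left(\sqrt{(k+1)(n-m)}-\sqrt{m(n-k-1)}\right)^2.
\]
Expanding the square shows that the right-hand side is at least $k-m-2\sqrt{m(n-k)}$. Table~\ref{tbl} collects the bounds relevant to us. For large $m$, our bound overtakes~\eqref{eq:KO} near $k=m^2/8$. From there on our operation count is also $O(nkm^2)$.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|}
\hline
Method & Bound on the loss & Operations\\
\hline\hline
Barrier method~\cite{KO} & $2\sqrt{mk}$ & $O(nkm^2)$\\
Interlacing polynomials~\cite{XX} & $m+2\sqrt{m(n-k)}$ & $O(nkm^3)$\\
Carath\'eodory's theorem, rounding up & $m(m+1)/2$ & $O(nm^4)$\\
Algorithm~\ref{alg} & $m\sqrt{(m+1)/2}$ & $O(nm^4)$\\
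\hline
\end{tabular}
\caption{Simplified bounds on the loss. The counts assume classical matrix multiplication and fixed precision.}\label{tbl}
\end{table}

The recent exchange and volume sampling algorithms~\cite{OK,KO2} are aimed at the Frobenius norm. When columns may be repeated, Lau, Wang and Zhou~\cite{LWZ} approximate the squared spectral objective within the factor $(1-\sqrt{(m-1)/k})^{-2}$. The excess of this factor over $1$ again has order $\sqrt{m/k}$ for large $k$.

\subsubsection{Lower bounds}

The bound $t_2^2\ge(n-m+1)/(k-m+1)$ of~\cite{Os} is the one used for comparison in~\cite{KO}. Nikolov, Singh and Tantipongpipat~\cite{NST} applied the Alon--Boppana theorem to the complete graph. In our terms, their example has loss $\Omega(\sqrt{mk})$ for fixed $k/m$ and large $m$. Such examples have no good subset at all, so they do not limit the accuracy of an algorithm relative to the optimum.

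NP-hardness of minimizing the norm of the pseudoinverse is due to \c{C}ivril and Magdon-Ismail~\cite{CM}. Ipsen and Saibaba~\cite{IS} prove constant-factor inapproximability when few columns are selected. Bansal and Xu~\cite{BX} obtain much stronger hardness under partition constraints. These results do not address a cardinality constraint with $k/m\to\infty$.

\subsection{Organization}

Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:lower} constructs the examples that give~\eqref{eq:order}. Section~\ref{sec:hard} develops the reduction and closes with the sources of our techniques. Throughout, $\|\cdot\|_*$ is the sum of the singular values and $\succeq$ is the positive semidefinite order.

\section{A deterministic rounding algorithm}\label{sec:alg}

Given weights $z\in[0,1]^n$, we want a subset of size close to $\sum_jz_j$ whose matrix $X_\cS X_\cS^T$ dominates $\sum_jz_jx_jx_j^T$. We first make all but $m(m+1)/2$ weights integral. We then increase the remaining weights slightly, which creates a positive definite reserve $A$. Finally, we round these weights one at a time while a barrier keeps $A$ positive definite.

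\subsection{One rounding step}

\begin{lemma}\label{lem:step}
Let $A\succ0$, $B\succeq0$ and $y\in[0,1]$, and let $x$ be a vector. There is $\zeta\in\{0,1\}$ such that $A'=A+(\zeta-y)xx^T\succ0$ and
\begin{equation}\label{eq:step}
\zeta+\tfrac14\tr\left(A'^{-1}B\right)\le y+\tfrac14\tr\left(A^{-1}(B+xx^T)\right).
\end{equation}
\end{lemma}

\begin{proof}
Put $q=x^TA^{-1}x$.
\begin{enumerate}[wide]
\item If $yq\ge1$, take $\zeta=1$. Then $A'^{-1}\preceq A^{-1}$ and $1-y\le y(1-y)q\le q/4$.

\item If $yq<1$, both choices keep $A'$ positive definite. Take $\zeta=1$ with probability $p=y(1+(1-y)q)$, and $\zeta=0$ with probability $1-p=(1-y)(1-yq)$. The Sherman--Morrison formula gives
\[
\E A'^{-1}=A^{-1}-\left(\frac{p(1-y)}{1+(1-y)q}-\frac{(1-p)y}{1-yq}\right)A^{-1}xx^TA^{-1}=A^{-1}.
\]
Also $\E\zeta-y=y(1-y)q\le q/4$. Thus~\eqref{eq:step} holds in expectation, and hence for one of the two choices.\qedhere
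\end{enumerate}
\end{proof}

\subsection{The complete algorithm and its guarantee}

\begin{algorithm}[htbp]
\caption{Rounding with a reserve.}\label{alg}
\begin{algorithmic}[1]
\Require $X\in\R^{m\times n}$ and $z\in[0,1]^n$.
\State $y\gets z$, $\delta\gets1/\sqrt{2(m+1)}$. Below, $\cR$ always denotes $\{j:0<y_j<1\}$.
\While{the matrices $x_jx_j^T$, $j\in\cR$, are linearly dependent}
\State Find $h\ne0$ supported on $\cR$ with $\sum_jh_jx_jx_j^T=0$ and $\sum_jh_j\le0$.
\State Move $y$ in the direction $h$ until another coordinate reaches $0$ or $1$.
\EndWhile
\State\label{st:raise} $y_j\gets\min\{1,y_j+\delta\}$ for all $j\in\cR$.
\State\label{st:A} $A\gets\delta X_\cR X_\cR^T$. From now on, work on the range of this matrix.
\While{$\cR\ne\varnothing$}
\State Pick $j\in\cR$. Find $\zeta$ by Lemma~\ref{lem:step} for $x_j$, $y_j$ and $B=X_\cR X_\cR^T-x_jx_j^T$.
\State $A\gets A+(\zeta-y_j)x_jx_j^T$, $y_j\gets\zeta$.
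\EndWhile
\State \textbf{return} $\cS=\{j:y_j=1\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\Delta_m=m\sqrt{(m+1)/2}$. For every $X\in\R^{m\times n}$ and $z\in[0,1]^n$, Algorithm~\ref{alg} uses $O(nm^4)$ arithmetic operations and returns a set $\cS$ with
\[
X_\cS X_\cS^T\succeq\sum_jz_jx_jx_j^T\,,\qquad|\cS|\le\sum_jz_j+\Delta_m\,.
\]
In particular, if $X$ has rank $m$ and $\Delta_m<k\le n$, it finds at most $k$ columns of total rank $m$ with
\[
\|X_\cS^\dag\|_\xi^2\le\frac n{k-\Delta_m}\,\|X^\dag\|_\xi^2\,,\qquad\xi\in\{2,F\}\,.
\]
\end{theorem}

\begin{proof}
\begin{enumerate}[wide]
\item Proof of bounds. The first loop preserves $\sum_jy_jx_jx_j^T$ and does not increase $\sum_jy_j$. It ends with $|\cR|\le m(m+1)/2$. After line~\ref{st:A} we have
\[
\sum_jy_jx_jx_j^T\succeq\sum_jz_jx_jx_j^T+A\,.
\]
The second loop preserves this relation and keeps $A\succeq0$. By Lemma~\ref{lem:step}, it never increases the potential $\sum_jy_j+\frac14\tr(A^{-1}X_\cR X_\cR^T)$. The final value of the potential is $|\cS|$, and its initial value is at most
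\[
\sum_jz_j+\delta\,\frac{m(m+1)}2+\frac m{4\delta}=\sum_jz_j+\Delta_m\,.
\]
For the last claim, take $z_j=(k-\Delta_m)/n$ and invert the matrix inequality.

\item Proof of complexity. Scan the columns once, keeping a factorization of the linearly independent matrices $x_jx_j^T$ that have been scanned and still have fractional weights. They lie in a space of dimension $O(m^2)$. Finding a dependency, inserting a matrix and deleting one therefore take $O(m^4)$ operations each, and each happens at most $n$ times. The second loop has $O(m^2)$ steps, which take $O(m^2)$ operations each with rank-one updates.\qedhere
\end{enumerate}
\end{proof}

\section{Matrices with a large loss}\label{sec:lower}

\subsection{A loss proportional to the dimension}

\begin{proposition}\label{prop:small}
If $2\le m\le k<n$, then $\Delta(m,k,n)\ge(m-1)/6$.
\end{proposition}

\begin{proof}
Let $s=n-k$.
\begin{enumerate}[wide]
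\item If $s\le m/2$, take $X\in\cO(m,n)$ whose columns all have squared norm $m/n$. Such a matrix exists by the Schur--Horn theorem. Omitting any column leaves $\lambda_{\min}\le1-m/n$, so the loss is at least $m-s\ge m/2$.

\item If $s>m/2$, let $b=\lfloor n/(s+m)\rfloor\ge n/(2(s+m))$. Take unit rows that are constant on disjoint supports. The first $m-1$ supports have size $b$, and the last has size $n'=n-(m-1)b$. If a column from a short support is omitted, the loss is at least $n/b-s\ge m$. Otherwise it equals
\[
\frac{sn}{n'}-s\ge\frac{s(m-1)b}n\ge\frac{s(m-1)}{2(s+m)}\ge\frac{m-1}6\,.\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Vectors whose weights cannot be rounded}

We use two standard facts about Gaussian measure. A standard Gaussian $a\times b$ matrix has spectral norm above $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$~\cite{DS}. Two sets at Euclidean distance at least $x$ have standard Gaussian measures whose product is at most $e^{-x^2/4}$~\cite{Ma}.

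\begin{lemma}\label{lem:vectors}
There are absolute constants $c_0,c_1,d_0>0$ with the following property. Let $d\ge d_0$, $2d\le N\le c_1d^2$ and $\theta\in[1/4,1/2]$. Then there are $g_1,\dots,g_N\in\R^d$ such that
\begin{enumerate}[label=(\alph*)]
\item $\bigl|\|g_i\|_2^2-d\bigr|\le2\sqrt d$ for all $i$;
\item $0\prec B\preceq25N\cdot I$, where $B=\sum_ig_ig_i^T$;
\item every $\nu\in\mathbb Z_{\ge0}^N$ with $\sum_i\nu_i\le3N/4$ satisfies
\[
\Bigl\|\sum_i(\nu_i-\theta)g_ig_i^T\Bigr\|_*\ge c_0\,d\sqrt{dN}\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take independent standard Gaussian vectors. By Chebyshev's inequality, (a) has probability at least $2^{-N}$. Property (b) fails with probability at most $e^{-9N/2}$. We show that it is very unlikely for (b) to hold while (c) fails.
\begin{enumerate}[wide]
\item Fix $\nu$. Choose $N'=\lceil N/4\rceil$ indices with $\nu_i=0$, and condition on all other vectors. Let $h=\lfloor d/2\rfloor\le N'$. Let $G_1,G_2\in\R^{h\times N'}$ contain the first $h$ and the next $h$ coordinates of the chosen vectors. The matrix in (c) has a block $M-\theta G_1G_2^T$ with $M$ fixed. It suffices to bound $F=\|M-\theta G_1G_2^T\|_*$ from below.

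\item Given $G_1$, the product $K=G_1G_2^T$ is distributed as $(G_1G_1^T)^{1/2}$ times a standard Gaussian $h\times h$ matrix. With probability tending to $1$ as $d\to\infty$, we have $\|K\|_F^2\ge h^2N'/2$ by Chebyshev's inequality, and $\|K\|_2\le9\sqrt{hN'}$ by the norm bound. In that event
\[
\|K\|_*\ge\|K\|_F^2/\|K\|_2\ge a\,,\qquad a=h\sqrt{hN'}/18\,.
\]
Let $\mathcal N$ be the set where $\|G_1\|_2,\|G_2\|_2\le5\sqrt N$; note that (b) implies these bounds. The change $G_2\mapsto-G_2$ preserves $\mathcal N$, and $\|M-\theta K\|_*+\|M+\theta K\|_*\ge2\theta\|K\|_*$. Hence $\mathcal N\cap\{F\ge\theta a\}$ has probability at least $1/3$ for large $d$.

\item For two points of $\mathcal N$,
\[
\|G_1G_2^T-G_1'G_2'^T\|_*\le5\sqrt{hN}\left(\|G_1-G_1'\|_F+\|G_2-G_2'\|_F\right).
\]
So $F$ is $15\theta\sqrt{hN'}$-Lipschitz on $\mathcal N$. The set $\mathcal N\cap\{F\le\theta a/2\}$ is then at distance at least $h/540$ from the set in step~2. Its probability is at most $3e^{-cd^2}$ for an absolute $c>0$.

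\item Choose $c_0$ so that $\theta a/2\ge c_0d\sqrt{dN}$. There are at most $4^N$ vectors $\nu$. For small $c_1$ and large $d_0$ we have $e^{-9N/2}+3\cdot4^Ne^{-cd^2}<2^{-N}$, so (a), (b) and (c) can hold together.\qedhere
\end{enumerate}
\end{proof}

\subsection{The order of the worst-case loss}

Lemma~\ref{lem:vectors} provides only $O(m^2)$ vectors. We reach arbitrary $k$ and $n$ by repeating these vectors and placing all remaining columns in one additional row.

\begin{theorem}\label{thm:order}
There is an absolute constant $c>0$ such that, for all $2\le m\le k<n$ and $r=\min\{k,n-k\}$,
\[
c\left(m+\sqrt{m\min\{r,m^2\}}\right)\le\Delta(m,k,n)\le\min\left\{m+2\sqrt{mr},\ m\sqrt{(m+1)/2}\right\}.
\]
\end{theorem}

\begin{proof}
The upper bounds are those of Table~\ref{tbl}; the last one is trivial if $k\le\Delta_m$. For the lower bound, decrease $c_1$ so that $3\sqrt{c_1}\le c_0/2$. Put $d=m-1$ and $N=\lfloor\min\{r,c_1d^2\}\rfloor$. If $d<d_0$ or $N<2d$, then $\sqrt{m\min\{r,m^2\}}=O(m)$ and Proposition~\ref{prop:small} suffices. Assume the contrary, with $d_0$ large.
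\begin{enumerate}[wide]
\item Let $q=\lfloor n/(2r)\rfloor\ge1$ and $\theta=qr/n\in[1/4,1/2]$. Then $qN\le n/2$. Take the vectors from Lemma~\ref{lem:vectors}. Let $X\in\cO(m,n)$ be block diagonal. Its first block consists of $q$ copies of each column $(qB)^{-1/2}g_i$. Its second block is a unit row with $n-qN$ equal entries.

\item Suppose that $|\cS|=k$ and $\loss(\cS)\le\ell$, where $0\le\ell\le N/8$. Let $\cS$ contain $\sigma_i$ copies of the $i$th column, and put
\[
e_i=\sigma_i-qk/n\,,\qquad A=\sum_ie_ig_ig_i^T.
\]
Both blocks of $X_\cS X_\cS^T$ dominate $(k-\ell)/n$ times the identity. This gives
\begin{equation}\label{eq:blocks}
A\succeq-\frac{q\ell}nB\succeq-\frac{\ell}{2N}B\succeq-13\ell\cdot I\,,\qquad\sum_ie_i\le\ell\,.
\end{equation}

\item If $r=k$, set $\nu_i=\sigma_i$. Then $e_i=\nu_i-\theta$ and $\sum_i\nu_i\le\theta N+\ell\le3N/4$. Otherwise set $\nu_i=q-\sigma_i$. Then $e_i=\theta-\nu_i$, and taking traces in~\eqref{eq:blocks} yields
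\[
(d-2\sqrt d)\sum_i\nu_i\le\left(\theta+\frac\ell{2N}\right)\tr B\le\frac9{16}N(d+2\sqrt d)\,.
\]
Again $\sum_i\nu_i\le3N/4$. In both cases property (c) applies to $A$, and $\sum_i|e_i|\le5N/4$.

\item By (a) and~\eqref{eq:blocks}, $\tr A\le d\ell+3N\sqrt d$. The negative eigenvalues of $A$ have total absolute value at most $13d\ell$. Therefore
\[
c_0d\sqrt{dN}\le\|A\|_*\le27d\ell+3N\sqrt d\le27d\ell+\tfrac12c_0d\sqrt{dN}\,.
\]
Every subset of size $k$ thus has loss at least $\min\{N/8,\,c_0\sqrt{dN}/54\}$. Since $N\ge2d$, this has the required order.\qedhere
\end{enumerate}
\end{proof}

\section{Hardness in the presence of a perfect subset}\label{sec:hard}

\subsection{The goal of the reduction}

We first turn a Boolean formula into unit vectors in $\R^N$. If the formula is satisfiable, they contain an orthonormal basis. If it is not, the matrix $Y$ formed by summing the outer products of any $N$ of them has $\|Y-I\|_F^2$ almost $N$ or more.

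We then project the vectors onto a random subspace of dimension about $m$. An orthonormal basis projects to a perfect subset. The error $Y-I$ projects to a matrix with a semicircular spectrum, whose radius is almost $2\sqrt{m/N}$ or more. The lower edge of this spectrum is missed with probability $e^{-\Omega(m^2)}$, while there are only $2^{O(N)}$ subsets. We can therefore take $N$ as large as a constant multiple of $m^2$.

We use two published results.

\emph{Label Cover.} An instance is a biregular bipartite graph with sides $V,V'$ and a map $\pi_f:\Sigma\to\Gamma$ on each edge $f$. A labeling assigns elements of $\Sigma$ to $V$ and of $\Gamma$ to $V'$. It satisfies $f$ if $\pi_f$ maps the label of one endpoint to that of the other. For every $\delta>0$ there are fixed alphabets and a polynomial-time reduction from SAT with these properties. A satisfiable formula gives an instance in which all edges can be satisfied. An unsatisfiable formula gives one in which no labeling satisfies more than a fraction $\delta$ of the edges. Moreover, $|\Sigma|\ge4$ is a perfect square, and all fibers of every $\pi_f$ have size $|\Sigma|/|\Gamma|$. This follows from the gap hardness of $3$-coloring $5$-regular graphs~\cite{FHKS} by an even number $j$ of parallel repetitions~\cite{Raz} of the edge--vertex game, which gives $|\Sigma|=6^j$ and $|\Gamma|=3^j$.

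\emph{Concentration.} Let $F$ be a function of independent Haar matrices in $SO(s)$ that is $\Lambda$-Lipschitz in the Euclidean norm of all their entries. Then, by~\cite[Theorem~5.17]{Me},
\begin{equation}\label{eq:conc}
\Prob\{F\le\E F-x\}\le\exp\left(-\frac{(s-2)x^2}{24\Lambda^2}\right),\qquad x>0\,.
\end{equation}

\subsection{A set system}

Let $\cE$ be an indexed family of subsets of a finite set $\Omega$, with weights $\theta_e\in[0,1]$ for $e\in\cE$. For a uniformly random point $\omega\in\Omega$, define
\[
Z=\sum_{e\ni\omega}\theta_e\,,\qquad Q=\sum_{e\ni\omega}\theta_e^2\,.
\]
Weights that indicate a partition have $\Var Z=0$ and $\E Q=1$. The next lemma shows that it is hard to make $\Var Z$ even slightly smaller than $\E Q$.

\begin{lemma}\label{lem:sets}
For every $\eta\in(0,1)$ there are a perfect square $L\ge4$ and a polynomial-time reduction from SAT with the following output. It is a family $\cE$ of $LT$ sets, for some integer $T$, such that each set has size $|\Omega|/T$ and each point lies in exactly $L$ sets. Furthermore:
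\begin{enumerate}[label=(\alph*)]
\item if the formula is satisfiable, then $T$ of the sets partition $\Omega$;
\item otherwise, all weights with $\E Z\le2$ satisfy $\E Q\le\Var Z+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau=\eta/18$, $t=\lceil\tau^{-2}\rceil$ and $R=2t/\tau^3$. Take a Label Cover instance with $\delta=\tau^2/(tR)^2$. Let $L=|\Sigma|$ and $T=t|V|$.
\begin{enumerate}[wide]
\item A \emph{cell} consists of a vertex $v'\in V'$ and a sequence $f_1,\dots,f_t$ of edges at $v'$, with repetitions allowed. Let $v_i\in V$ be the other endpoint of $f_i$. A point of $\Omega$ is a cell together with a function $\phi:\Gamma\to\overline{1,t}$. For $v\in V$, $i\in\overline{1,t}$ and $\sigma\in\Sigma$, define
\[
e(v,i,\sigma)=\{\omega\in\Omega:\ v_i=v,\ \phi(\pi_{f_i}(\sigma))=i\}\,.
\]
By biregularity, this set has size $|\Omega|/T$. For a given point, each $\gamma\in\Gamma$ accounts for $|\Sigma|/|\Gamma|$ sets containing it, so the point lies in $L$ sets.

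\item Suppose a labeling satisfies all edges. Take the sets $e(v,i,\sigma)$ in which $\sigma$ is the label of $v$. If $v'$ has label $\gamma$, then a point of a cell at $v'$ lies in exactly one of them, namely the one with $i=\phi(\gamma)$ and $v=v_i$. This proves (a).

\item For (b), we may assume $\Var Z\le2$, since $\E Q\le\E Z\le2$. Thus $\E Z^2\le6$. Call $e$ \emph{heavy} if $\theta_e>\tau$. The other sets contribute at most $2\tau$ to $\E Q$. Since $\sum_e\theta_e=T\,\E Z$, there are at most $2T/\tau$ heavy sets.

Let $\mathcal L(v,i)$ be the list of labels $\sigma$ for which $e(v,i,\sigma)$ is heavy. Call a list \emph{long} if it has more than $R$ elements. At most $\tau^2|V|$ lists are long. Call a cell \emph{bad} if some $\mathcal L(v_i,i)$ is long, or if two of the $t$ images $\pi_{f_i}(\mathcal L(v_i,i))$ intersect.

\item A fraction at most $\tau^2$ of the cells have a long list. Fix $i\ne j$, and let $p$ be the fraction of cells in which the $i$th and $j$th lists are not long and their images intersect. Label each $v$ by a random element of $\mathcal L(v,i)$. Label each $v'$ by choosing a random edge $f=(w,v')$ and applying $\pi_f$ to a random element of $\mathcal L(w,j)$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $p/R^2$, so $p\le R^2\delta$.

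The fraction of bad cells is therefore at most $\tau^2+t^2R^2\delta=2\tau^2$. By $Q\le Z$ and the Cauchy--Schwarz inequality, they contribute at most $\sqrt{12}\,\tau\le4\tau$ to $\E Q$.

\item Condition on a cell that is not bad, and write $\E_c,\Var_c$ for the conditional moments. Let $w_{\gamma,i}$ be the total weight of the sets $e(v_i,i,\sigma)$ with $\pi_{f_i}(\sigma)=\gamma$. Then $Z=\sum_\gamma\xi_\gamma$, where the variables $\xi_\gamma=w_{\gamma,\phi(\gamma)}$ are independent. Put $\mu_\gamma=\E_c\xi_\gamma\ge0$.

For each $\gamma$, heavy sets enter $w_{\gamma,i}$ for at most one index $i=i(\gamma)$. If there is no such index, choose $i(\gamma)$ arbitrarily. The heavy sets contribute to $\E_cQ$ at most
\begin{align*}
\frac1t\sum_\gamma w_{\gamma,i(\gamma)}^2
&\le\frac{1+\tau}t\sum_\gamma(w_{\gamma,i(\gamma)}-\mu_\gamma)^2+\frac{1+1/\tau}t\sum_\gamma\mu_\gamma^2\\
&\le(1+\tau)\Var_cZ+2\tau(\E_cZ)^2\le\Var_cZ+2\tau\,\E_cZ^2\,.
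\end{align*}
The average of the last expression over all cells is at most $\Var Z+12\tau$. Adding the three contributions gives $\E Q\le\Var Z+18\tau$.\qedhere
\end{enumerate}
\end{proof}

\subsection{From sets to unit vectors}

Let $N$ be a multiple of $|\Omega|$. Split the coordinates of $\R^N$ into equal groups, one for each point of $\Omega$. A set $e$ then defines a coordinate subspace of dimension $s=N/T$, with orthogonal projector $P_e$. Choose an orthonormal basis of each such subspace by an independent Haar matrix in $SO(s)$. Let $U\in\R^{N\times LN}$ contain all these bases. Its columns have unit length, and $UU^T=\sum_eP_e=L\cdot I$. If the formula is satisfiable, some $N$ columns of $U$ form an orthonormal basis of $\R^N$.

\begin{proposition}\label{prop:frob}
Suppose the formula is unsatisfiable and $s$ exceeds a constant depending only on $\eta$. With probability at least $0.9$, every set $J$ of $\theta N$ columns, with $1\le\theta\le2$, satisfies
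\[
\|U_JU_J^T-\theta I\|_F^2\ge(1-2\eta)N\,.
\]
\end{proposition}

\begin{proof}
\begin{enumerate}[wide]
\item Fix $J$, and let $\theta_e$ be the fraction of the basis of $e$ that it contains. These weights have $\E Z=\theta$. The matrix $Y=U_JU_J^T$ is a sum of independent projectors of ranks $s\theta_e$ and means $\theta_eP_e$. Hence the mean of $F=\|Y-\theta I\|_F^2$ is
\[
\Bigl\|\sum_e\theta_eP_e-\theta I\Bigr\|_F^2+s\sum_e\theta_e(1-\theta_e)=N(\Var Z+\theta-\E Q)\overset{(*)}{\ge}(1-\eta)N\,,
\]
where $(*)$ is Lemma~\ref{lem:sets}(b).

\item We always have $\|U_J\|_2\le\sqrt L$ and $\|Y-\theta I\|_F\le L\sqrt N$. So $F$ is $4L^{3/2}\sqrt N$-Lipschitz. By~\eqref{eq:conc}, the claim fails for $J$ with probability at most $\exp(-(s-2)\eta^2N/(384L^3))$. For large $s$, a union bound over the $2^{LN}$ sets $J$ finishes the proof.\qedhere
\end{enumerate}
\end{proof}

\subsection{Random compression}

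The next lemma converts a Frobenius norm into a negative eigenvalue. It is essential that the exponent in its probability bound has order $m^2$.

\begin{lemma}\label{lem:compress}
For every $\eta\in(0,1)$ and $L\ge1$ there is $C_1$ with the following property. Let $d\ge C_1$ and $N\ge C_1d$, and let $W$ consist of the first $d$ rows of a Haar matrix in $SO(N)$. If $M\in\R^{N\times N}$ is symmetric, $\tr M=0$, $\|M\|_2\le L$ and $\|M\|_F^2\ge N/2$, then
\[
\Prob\left\{\lambda_{\min}(WMW^T)>-(2-\eta)\frac{\sqrt d\,\|M\|_F}N\right\}\le e^{-d^2/C_1}\,.
\]
\end{lemma}

\begin{proof}
We may assume that $M$ is diagonal and that $W=(GG^T)^{-1/2}G$, where $G$ is a standard Gaussian $d\times N$ matrix. Put
\[
H=\frac{N\,WMW^T}{\sqrt d\,\|M\|_F}\,,\qquad H'=\frac{GMG^T}{\sqrt d\,\|M\|_F}\,.
\]
In the first two steps, consider any sequence of admissible data with $d\to\infty$ and $N/d\to\infty$.
\begin{enumerate}[wide]
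\item Expand $\E\tr(GMG^T)^p$ by Wick's formula. A pairing of the $2p$ Gaussian factors merges the row indices into $a$ classes and the column indices into $b$ classes, of sizes $p_1,\dots,p_b$. It contributes $d^a\prod_i\tr M^{p_i}$. The classes are the vertices of a connected graph with $p$ edges, so $a+b\le p+1$. As in the moment proof of the Marchenko--Pastur law, the pairings with $a+b=p+1$ correspond to the noncrossing partitions of the $p$ column indices.

Since $\tr M=0$, a nonzero term has all $p_i\ge2$, and hence $b\le p/2$. Its contribution to $d^{-1}\E\tr H'^p$ is
\[
O\left(d^{\,a+b-p-1}(d/N)^{p/2-b}\right),
\]
with a constant depending on $p$ and $L$. Only noncrossing partitions into pairs survive in the limit, and each contributes exactly $1$. The even moments thus tend to the Catalan numbers, and the odd moments tend to zero. So the expected spectral distribution of $H'$ tends to the semicircle law on $[-2,2]$.

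\item We have $H=(GG^T/N)^{-1/2}H'(GG^T/N)^{-1/2}$, and $\|GG^T/N-I\|_2\to0$ in probability~\cite{DS}. By Ostrowski's theorem on congruent matrices, the ordered eigenvalues of $H$ and $H'$ differ by factors that tend uniformly to $1$ in probability. Define
\[
f(x)=\min\{\eta/2,\ \max\{0,\,-2+\eta-x\}\}\,.
\]
This bounded function has a positive integral against the semicircle law. Hence there is $c_\eta>0$ such that $\E\tr f(H)\ge c_\eta d$ whenever $d$ and $N/d$ are large enough in terms of $\eta$ and $L$.

\item The function $f$ is $1$-Lipschitz, so $\tr f(H)$ is $\sqrt d$-Lipschitz in $H$ by the Hoffman--Wielandt inequality. Its Lipschitz constant in $W$ is at most $2LN/\|M\|_F\le3L\sqrt N$. On the event in the statement, $\tr f(H)=0$. By~\eqref{eq:conc}, that event has probability at most $\exp(-(N-2)c_\eta^2d^2/(216L^2N))$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The complete reduction and main theorem}

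Call an integer function $k=k(m)$ \emph{admissible} if it is bounded by a polynomial in $m$ and computable in time polynomial in $m$.

\begin{theorem}\label{thm:hard}
For every $\varepsilon\in(0,1)$ there are constants $C$ and $L$ with the following property. Let $k=k(m)$ be admissible, with $k\ge Cm$ for all large $m$, and put
\[
\Delta^*=(2-\varepsilon)\sqrt{m\min\{k,\,m^2/C\}}\,.
\]
There is a randomized polynomial-time reduction that maps a Boolean formula to a rational matrix $X\in\cO(m,n)$ with $n=Lk$, such that:
\begin{enumerate}[label=(\alph*)]
\item if the formula is satisfiable, then $X$ always has a perfect subset of size $k$;
\item otherwise, with probability at least $2/3$, every $\cS$ with $k\le|\cS|\le k+\Delta^*$ has $\loss(\cS)\ge\Delta^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}[wide]
\item Construction. Let $\eta=\varepsilon/8$. Take $L$, $\Omega$ and $\cE$ from Lemma~\ref{lem:sets}, and $C_1$ from Lemma~\ref{lem:compress}. Choose $C$ large in terms of $L$ and $C_1$. Then choose $m$ to be a sufficiently large constant multiple of $|\Omega|$. Let $N$ be the largest multiple of $|\Omega|$ not exceeding $N^*=\min\{k,m^2/C\}$. These choices ensure that
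\[
N\ge(1-\eta)N^*,\qquad N\ge C_1m\,,\qquad N\ge\Delta^*,
\]
and that $s=N/T\ge N/|\Omega|$ is large enough for Proposition~\ref{prop:frob}.

By Lagrange's theorem, $k-N=a_1^2+\dots+a_h^2$ for some $0\le h\le4$ and positive integers $a_i$, which we find by exhaustive search. Put $d=m-h$; we may assume $d\ge(1-\eta)m\ge C_1$. Sample $U$ as above and, independently, $W\in\R^{d\times N}$ as in Lemma~\ref{lem:compress}. Let $\widehat X$ be block diagonal. Its first block is $WU$. It has $h$ further blocks, the $i$th of which is a row of $La_i^2$ entries equal to $1/a_i$. Then $\widehat X$ has $Lk$ columns and $\widehat X\widehat X^T=L\cdot I$. Output $X=\widehat X/\sqrt L$.

\item Satisfiable formulas. Select the columns of $WU$ that come from an orthonormal basis in $U$, and $a_i^2$ columns from the $i$th further block. These $k$ columns satisfy $\widehat X_\cS\widehat X_\cS^T=I$, so they form a perfect subset of $X$.

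\item Unsatisfiable formulas: the first block. Condition on the event of Proposition~\ref{prop:frob}. For $|J|=\theta N$ with $1\le\theta\le2$, the matrix $M=U_JU_J^T-\theta I$ meets the assumptions of Lemma~\ref{lem:compress}. Since $N\le m^2/C$ and $C$ is large, $2^{LN}e^{-d^2/C_1}\le0.1$. So, with overall probability at least $0.8$, all such $J$ satisfy
\begin{align}
N\lambda_{\min}(WU_JU_J^TW^T)&\le\theta N-(2-\eta)\sqrt{(1-2\eta)dN}\notag\\
&\le|J|-(2-7\eta)\sqrt{mN^*}\le|J|-\Delta^*.\label{eq:core}
\end{align}

\item Unsatisfiable formulas: the whole matrix. Let $k\le|\cS|\le k+\Delta^*$. Let $J$ be the part of $\cS$ in the first block, and put $\lambda=\lambda_{\min}(\widehat X_\cS\widehat X_\cS^T)$. Then $\loss(\cS)=|\cS|-k\lambda$. The $i$th further block contains at least $\lambda a_i^2$ selected columns, so
\begin{equation}\label{eq:pad}
(k-N)\lambda\le|\cS|-|J|\,.
\end{equation}
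There are three cases.
\begin{itemize}
\item If $N\le|J|\le2N$, adding~\eqref{eq:core} and~\eqref{eq:pad} gives $k\lambda\le|\cS|-\Delta^*$.
\item If $|J|<N$, apply~\eqref{eq:core} to a superset of $J$ of size $N$. This gives $\lambda\le1-\Delta^*/N$, and hence $k\lambda\le k-\Delta^*$.
\item If $|J|>2N$, then $k>N$, because $|\cS|\le k+N$. Now~\eqref{eq:pad} gives $\lambda\le1$ and then $k\lambda\le|\cS|-2N+N\le|\cS|-\Delta^*$.
\end{itemize}
In each case $\loss(\cS)\ge\Delta^*$.

\item Finite precision. A Haar matrix can be generated as a product of a diagonal sign matrix and Householder reflections defined by Gaussian vectors~\cite{St}. Generate the reflection vectors to $O(\log N)$ bits and multiply in exact rational arithmetic. This takes polynomial time and gives exactly orthogonal rational matrices. With probability at least $0.99$, they all lie within $N^{-10}$ of coupled Haar matrices in Frobenius norm. Steps~1 and~2 remain exact, and $X$ is rational because $L$ is a square. The left-hand side of~\eqref{eq:core} changes by $o(1)$ uniformly in $J$. Its last inequality has slack $\eta\sqrt{mN^*}$, so (b) is preserved.\qedhere
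\end{enumerate}
\end{proof}

\begin{corollary}\label{cor}
Let $\mathrm{OPT}$ be the minimum of $\|X_\cS^\dag\|_2^2$ in Problem~\ref{prm}, for a rational matrix $X$ with $m\ge2$ rows.
\begin{enumerate}[label=(\alph*)]
\item At most $k+m^{3/2}$ columns of total rank $m$ with $\|X_\cS^\dag\|_2^2\le(1+2^{-b})\,\mathrm{OPT}$ can be found in time polynomial in $b$ and the input length.
\end{enumerate}
If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, there is an absolute constant $c>0$ such that the following hold for every admissible $k=k(m)$.
\begin{enumerate}[label=(\alph*),resume]
\item If $k\ge m^2$, no randomized polynomial-time algorithm finds, on every input, at most $k+cm^{3/2}$ columns of total rank $m$ with $\|X_\cS^\dag\|_2^2\le(1+cm^{3/2}/k)\,\mathrm{OPT}$. Nor can it guarantee $k$ columns with loss at most $cm^{3/2}$ on the matrices that have a perfect subset of size $k$.
\item If $k/m\to\infty$ and $k/m^2\to0$, then for no fixed $\varepsilon\in(0,1)$ can such an algorithm guarantee $k$ columns with loss at most $(2-\varepsilon)\sqrt{mk}$ on the matrices that have a perfect subset of size $k$.
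\end{enumerate}
\end{corollary}

\begin{proof}
For (a), maximize $\lambda_{\min}(\sum_jz_jx_jx_j^T)$ over $z\in[0,1]^n$ with $\sum_jz_j\le k$. This semidefinite program has value at least $1/\mathrm{OPT}$ and can be solved to the required precision in polynomial time. Apply Algorithm~\ref{alg} to the solution. Since $\Delta_m\le0.87\,m^{3/2}$, a rational approximation of $\delta$ suffices. During the scan, the fractional scanned weights are the unique solution of a linear system built from the input data, so their bit lengths stay polynomial.

For (b), use Theorem~\ref{thm:hard} with $\varepsilon=1/2$ and define $c$ by $\Delta^*=3cm^{3/2}$. A satisfiable formula has $\mathrm{OPT}\le n/k$. Either of the two guarantees would then give a subset with $n\lambda_{\min}\ge k-cm^{3/2}$. After enlarging it to size $k$ if necessary, its loss is at most $2cm^{3/2}<\Delta^*$. For an unsatisfiable formula, no such subset exists with probability at least $2/3$. Computing the loss of the output would therefore decide SAT with bounded error. Part (c) follows in the same way from Theorem~\ref{thm:hard} with $\varepsilon/2$.
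\end{proof}

\subsection{Relation to previous studies}

Reducing the support of a design by Carath\'eodory's theorem is classical. Lemma~\ref{lem:step} adapts the expected-inverse argument of Cohen, Musco and Pachocki~\cite{CMP}, which descends from the barrier method of~\cite{BSS}. The order $m^{3/2}$ in Theorem~\ref{thm:alg} can also be obtained by combining support reduction with the randomized spectral rounding of Lau and Zhou~\cite{LZ}. The direct proof provides a deterministic algorithm and an explicit constant. Our main contribution is that this order is necessary, both in the worst case and computationally.

The closest model for Theorem~\ref{thm:hard} is the work of Charikar, Newman and Nikolov~\cite{CNN} on set systems. They separate discrepancy zero from the largest possible order by spreading a Euclidean gap with a Hadamard matrix. Spielman and Zhang~\cite{SZ} prove a zero-versus-large gap for Weaver's two-sided matrix discrepancy problem. Here the objective sees only the smallest eigenvalue, and order $m^2$ choices must be encoded in dimension $m$. Lemma~\ref{lem:compress} handles both points. Its first step is a variant of the semicircle limit of Bai and Yin~\cite{BY}. The set system in Lemma~\ref{lem:sets} and its decoding follow Feige's construction for maximum coverage~\cite{Fe}.

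\section{Conclusion}

The worst-case additive loss of spectral subset selection has order $m+\sqrt{m\min\{k,n-k,m^2\}}$ for all $2\le m\le k<n$. For $m\ll k\ll m^2$, the loss $2\sqrt{mk}$ of the barrier algorithm cannot be reduced by any constant factor in polynomial time, even on inputs with a perfect subset, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $k\gg m^2$ it can be replaced by $O(m^{3/2})$. Under the same assumption, this order is optimal on those inputs for polynomially bounded $k$.

We have not determined the best constant in front of $m^{3/2}$, and our reduction is randomized. When $k$ is close to $m$, a constant-factor estimate of the loss does not determine the order of $t_2(m,k,n)$. In particular, our results do not address the conjecture of~\cite{GTZ} for $k=m$.

\end{document}
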